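# Finite-State Synthesis for Computation Tree Logic with Cycle Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle-CTL⋆ extends CTL⋆ with quantifiers over the paths that return to their first state infinitely often. Its model-checking and satisfiability problems are decidable. We ask whether a specification can be implemented by a finite-state reactive system, the cycles being those of the implementation.

We show that this problem is undecidable and determine exactly which cycle requirements make it so. Call an LTL formula *pinning* if, for some words $s$ and $e$ with the same first letter, $s\,e\,e\,e\cdots$ is the only infinite sequence of $s$'s and $e$'s that satisfies it. Fix the set of LTL formulas allowed under the existential cycle quantifier, and leave the other quantifiers unrestricted. If the set contains a pinning formula, finite-state synthesis is $\Sigma^0_1$-complete, already with one input bit. Otherwise it is 2ExpTime-complete, as it is for LTL. The decidable side includes the universal-cycle fragment and the cycle extension of CTL.

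## 1 Introduction

*Reactive synthesis* asks for a system that meets a temporal specification whatever inputs its environment supplies. For LTL and CTL⋆ the problem is 2ExpTime-complete, and finite-state systems suffice [16, 19, 22]. The classical solution works on computation trees, because these logics cannot distinguish a system from its unwinding.

Some requirements concern the states of the system itself. A scheduler, for example, may have to be able to serve a request and come back to the very state in which it took its decision. Fontaine, Mogavero, Murano, Perelli, and Sorrentino introduced *Cycle-CTL⋆* to express such properties [7, 8]. Its quantifiers $\mathsf E^\circlearrowleft$ and $\mathsf A^\circlearrowleft$ range over the paths that revisit their first state infinitely often. They proved that model checking is PSpace-complete and that satisfiability is decidable, and they proposed to study cycle quantifiers in strategic settings.

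Satisfiability does not tell us whether a cycle specification can be implemented. The models built in [7] are infinite, and they meet each cycle requirement through a fresh successor. An implementation is finite and has just one successor per input, so different requirements must share its transitions.

In this paper we classify finite-state synthesis for Cycle-CTL⋆ by the LTL formulas allowed under $\mathsf E^\circlearrowleft$. Every choice gives either a 2ExpTime-complete or an undecidable problem, and a decidable condition on words separates the two cases. The boundary is narrow. Requiring *a cycle on which $z$ holds exactly once* keeps synthesis decidable. Requiring *a cycle on which $z$ holds exactly once, namely at the next step* makes it undecidable. The quantifier $\mathsf A^\circlearrowleft$ never needs a restriction. Hence the existential-cycle fragment, which has the better satisfiability bound in [7], is undecidable for synthesis, while the universal-cycle fragment is no harder than LTL.

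To our knowledge, synthesis has not been studied for this logic. Bounded cycle synthesis [5] limits the number of cycles of an implementation, but keeps the specification in LTL. The closest results concern PDL with loops [4]. Bednarczyk and Swoboda decide its finite satisfiability when negated non-atomic loops have the form $\mathrm{loop}(\pi^+)$ [1], and the case of forbidden loops alone is covered by [11]. Both works allow unbounded branching. With deterministic programs, PDL with intersection is undecidable, since a formula can close a grid cell [12]. That argument does not apply directly here, because a cycle quantifier cannot prescribe *when* a path returns. Our grid has whole cycles as its points.

Our decision procedure counts local types by linear equations, as in [3], and annotates them with ranks, as in [2, 6]. The ranks are not bounded in advance, so we treat them as ordered data. Related equations were solved in [14] for single ordered data and in [9] for tuples of unordered data; we prove the variant that we need. A solution is then turned into a system in two steps. A form of the Protasov–Voynov theorem [20] closes the required cycles. The Ribes–Zalesskii theorem [21], used in the manner of [13, 18], opens the forbidden ones.

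## 2 Reactive Systems and Cycle Specifications

In this section we recall the logic, define its fragments, and state the main theorem.

**Models.** A *Kripke structure* $\mathcal K=\langle \mathrm{AP},W,R,\mathsf L,w_I\rangle$ has worlds $W$, a left-total transition relation $R$, a labeling $\mathsf L:W\to2^{\mathrm{AP}}$, and an initial world $w_I$. Its paths are infinite. A path is a *cycle* if it visits its first world infinitely often.

**Definition 1 (Reactive system).** Let $I\subseteq\mathrm{AP}$ be a set of *inputs*. A Kripke structure is a *reactive system* if every world has, for every $d\subseteq I$, exactly one successor $v$ with $\mathsf L(v)\cap I=d$.

Thus a reactive system is a Moore machine whose state includes the last input. The *finite-state synthesis problem* asks, given $\varphi$ and $I$, whether some finite reactive system satisfies $\varphi$ at its initial world.

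**Syntax and Semantics.** The state and path formulas of Cycle-CTL⋆, written $\mathrm{CTL}^\star_\circlearrowleft$, are

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf E\psi\mid\mathsf E^\circlearrowleft\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi .$$

The formula $\mathsf E^\circlearrowleft\psi$ holds at $w$ if some cycle from $w$ satisfies $\psi$. The other constructs are read as in CTL⋆. We use $\mathsf F$, $\mathsf G$, $\mathsf A\psi=\neg\mathsf E\neg\psi$, and $\mathsf A^\circlearrowleft\psi=\neg\mathsf E^\circlearrowleft\neg\psi$ as abbreviations. An occurrence is *positive* if it lies under an even number of negations, and *negative* otherwise.

**Fragments.** Let $\Psi$ be a set of LTL formulas. A formula belongs to $\mathrm{CTL}^\star_\circlearrowleft[\Psi]$ if each positive occurrence of $\mathsf E^\circlearrowleft$ has the form $\mathsf E^\circlearrowleft\chi(\theta_1,\dots,\theta_m)$, where $\chi(z_1,\dots,z_m)\in\Psi$ and the $\theta_i$ are state formulas. Nesting is unrestricted. For $\Psi=\emptyset$ we get the *universal-cycle fragment*, which contains CTL⋆.

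**Definition 2 (Pinning).** An LTL formula $\chi$ is *pinning* if there are nonempty finite words $s,e$ with the same first letter such that, for all $x_0,x_1,\ldots\in\{s,e\}$,

$$x_0x_1x_2\cdots\models\chi\quad\text{iff}\quad (x_0,x_1,x_2,\ldots)=(s,e,e,\ldots),$$

and $s\neq e$. Otherwise $\chi$ is *floating*.

This condition is decidable. For given $s$ and $e$ it is an equality of $\omega$-regular sets of choice sequences. Moreover, it depends only on their first letters and on their images in the finite transition semigroup of a Büchi automaton for $\chi$.

**Theorem 1 (Dichotomy).** *Let $\Psi$ be a set of LTL formulas. Finite-state synthesis for $\mathrm{CTL}^\star_\circlearrowleft[\Psi]$ is 2ExpTime-complete if all formulas of $\Psi$ are floating, and $\Sigma^0_1$-complete otherwise.*

**Examples.** Suppose that $se^\omega\models\chi$. If $\chi$ is preserved by taking suffixes, then $e^\omega\models\chi$. If it is preserved by adding prefixes, then $ese^\omega\models\chi$. If it is a co-safety formula, then $se^ns^\omega\models\chi$ for large $n$. So all formulas $\mathsf G\chi'$ and $\mathsf F\chi'$, all prefix-independent fairness conditions, and all co-safety formulas are floating.

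A disjunction of floating formulas is also floating. The decidable side therefore contains Cycle-CTL, in which every quantifier is applied to a single $\mathsf X$ or $\mathsf U$. It also contains the scheduler and prompt-parity specifications of [7].

The formula $\neg z\,\mathsf U\,(z\wedge\mathsf{XG}\neg z)$ is floating, since $ese^\omega$ satisfies it whenever $se^\omega$ does. In contrast, $\mathsf X(z\wedge\mathsf{XG}\neg z)$ is pinning, as shown by the two-letter word $s=\emptyset\{z\}$ and the one-letter word $e=\emptyset$.

## 3 Model-Theoretic Properties

Throughout this section, $\varphi\in\mathrm{CTL}^\star_\circlearrowleft[\Psi]$ and all formulas of $\Psi$ are floating. We first describe how floating requirements are witnessed. We then characterize the existence of a finite implementation by a finite set of local types, called a blueprint. In auxiliary graphs, "path" and "cycle" refer to finite walks and nonempty closed walks.

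**Automata and Networks.** Let $\mathrm{Sub}$ be the set of subformulas $\mathsf E\psi$ and $\mathsf E^\circlearrowleft\psi$ of $\varphi$, and let $\Sigma=2^{\mathrm{AP}\cup\mathrm{Sub}}$. Read each such $\psi$ as an LTL formula over $\Sigma$, with its maximal quantified subformulas as propositions. Let $\mathcal B_\psi$ be a Büchi automaton for it with $2^{O(|\psi|)}$ states [23]. If $\mathsf E^\circlearrowleft\psi$ occurs positively, then $\psi$ is floating, being the inverse image of a floating formula under a letter-to-letter map.

Write $p\xrightarrow{u}q$ if there is a run on $u$ from $p$ to $q$, and $p\overset{u}{\Rightarrow}q$ if some such run visits an accepting state. For states $o,p,q$ of $\mathcal B_\psi$, put

$$\Pi(o,p,q)=\{u\in\Sigma^+: o\xrightarrow{u}p,\ p\xrightarrow{u}p,\ q\overset{u}{\Rightarrow}q\},$$
$$\Pi'(o,p,q)=\{u\in\Sigma^+: o\xrightarrow{u}p,\ p\xrightarrow{u}p,\ p\xrightarrow{u}q\}.$$

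These languages are closed under concatenation. Let $\mathcal A$, with state set $Q$, be the disjoint union of:

- the automata $\mathcal B_\psi$, which contain all the accepting states;
- for each language $\Pi$ above, an automaton with a state $\iota_\Pi$ such that the nonempty words leading from $\iota_\Pi$ to itself are exactly those of $\Pi$;
- for each state $q$ of a $\mathcal B_\psi$, an automaton with states $q^-,q^+$ such that the words leading from $q^-$ to $q^+$ are exactly the nonempty $u$ with $q\overset{u}{\Rightarrow}q$;
- a state $\bot$ without transitions.

Standard product constructions give $|Q|=2^{O(|\varphi|)}$.

To bound in-degrees, we insert auxiliary vertices. A *network* is a finite $\Sigma$-labeled directed multigraph of in-degree at most two, whose vertices are *worlds* or *junctions*. A world has one outgoing edge for each $d\subseteq I$, leading to a vertex whose label has input $d$. A junction has one outgoing edge, leading to a vertex with the same label. No cycle consists only of junctions. Skipping the junctions gives a finite reactive system, and every finite reactive system arises in this way.

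The *product* of a network with $\mathcal A$ has *nodes* $(x,q)$. Over an edge from $x$ to $y$ it has an *arc* $(x,p)\to(y,q)$ in two cases: $x$ is a world and $\mathcal A$ moves from $p$ to $q$ on the label of $x$, or $x$ is a junction and $p=q$. A *loop* at a world is a nonempty closed walk at that world. Automata read a loop through the labels of the worlds it leaves.

**Lemma 1 (Witnesses).** *Let $\psi$ be floating, and let $\mathcal B_\psi$ accept an infinite product of loops at a world $w$. Then there are an initial state $o$ and states $p,q,r$ such that one of the following holds.*

1. *There are loops at $w$ in $\Pi'(o,p,r)$ and in $\Pi(r,q,q)$.*
2. *There is a loop at $w$ in $\Pi(o,p,q)$. Moreover, for every $n$ there is a loop $\gamma$ at $w$ with $p\xrightarrow{\gamma}q$ such that the edge sequence $\gamma^\omega$ has no period at most $n$.*

*Proof.* Let $h$ map a loop to the relations $\to$ and $\Rightarrow$ that it induces in $\mathcal B_\psi$. This is a morphism into a finite semigroup, and acceptance of an infinite product depends only on the images of its factors. By Ramsey's theorem there are loops $s,e$ at $w$ with $h(ee)=h(e)$, $h(se)=h(s)$, and $se^\omega$ accepted.

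Suppose that $fg^\omega$ is accepted for some loops $f,g$ at $w$ with idempotent images. Apply the pigeonhole principle to an accepting run on $f^ng^\omega$, with $n$ large. By idempotence we obtain $o\xrightarrow{f}p\xrightarrow{f}p\xrightarrow{f}r\xrightarrow{g}q\overset{g}{\Rightarrow}q$, which is case 1.

Otherwise $e^\omega$, $s^\omega$, and $es^\omega$ are rejected, and so is $s^ke^\omega$ for infinitely many $k$. Since LTL is counter-free, the truth of $\psi$ on $s^ke^\omega$ is eventually constant in $k$. So there is a largest $k\ge1$ with $s^ke^\omega$ accepted. Put $t=s^k$.

For acceptance, every sequence over $\{t,e\}$ is equivalent to $e^\omega$, $t^\omega$, $et^\omega$, $t^je^\omega$, or $et^je^\omega$, where $j\geq1$ is its number of $t$'s. Among the first four forms, only the sequence $(t,e,e,\ldots)$ is accepted. The words of $t$ and $e$ both begin with the label of $w$, and $\psi$ is floating. Hence some $et^je^\omega$ is accepted.

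The pigeonhole principle now gives $o,p,q$ with $e\in\Pi(o,p,q)$ and $p\xrightarrow{et^je}q$. Take $\gamma=e^nt^je$ with $n\geq1$. If $\gamma^\omega$ had a period $m\le n$, it would have period $m|e|$ and prefix $e^m$, so it would equal $e^\omega$. Then $\gamma e^\omega=e^\omega$. This is impossible, since the former is accepted and the latter is rejected. ∎

**Blueprints.** A *vertex record* consists of a kind (world or junction), a label, a preorder $\le$ on $Q$, a set of *live* states, and two maps $\mathrm{rk},\mathrm{ds}:Q\to\mathbb Q$.

An *edge record* consists of vertex records for a tail and a head, and a preorder on $\{\text{tail},\text{head}\}\times Q$ that restricts to their two preorders. Its arcs are defined as in the product. We require that $\mathrm{rk}$ does not increase along arcs, and call an arc *level* if $\mathrm{rk}$ is equal at its ends. We also require that the preorder contains every arc and the reverse of every level arc.

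**Definition 3 (Tile).** A *tile* has a central vertex record, at most two *in-ports*, the *out-ports* required by its kind, and a set of *requests* from $Q\times Q$. Each port carries an edge record that has the center at the appropriate end and obeys the labeling rules of networks. The following must hold at the center.

- **(T1)** A state has an incoming level arc iff it has an outgoing one. Such states are called *recurrent*. The state $\bot$ is not recurrent.
- **(T2)** Every live state $q$ has an arc to a live state, with smaller $\mathrm{ds}$ unless $q$ is accepting. A non-live state has arcs only to non-live states, and is not both accepting and recurrent.

If the center is a world with label $\sigma$, we require in addition:

- **(T3)** $\mathsf E\psi\in\sigma$ iff some initial state of $\mathcal B_\psi$ is live.
- **(T4)** If $\mathsf E^\circlearrowleft\psi\in\mathrm{Sub}\setminus\sigma$, then $\mathcal B_\psi$ has no initial state $o$ and state $q$ with $o\le q$ and $q^-\le q^+$.
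- **(T5)** If $\mathsf E^\circlearrowleft\psi\in\sigma$ occurs positively, then $\mathcal B_\psi$ has an initial state $o$ and states $p,q,r$ such that either $\iota_{\Pi'(o,p,r)}$ and $\iota_{\Pi(r,q,q)}$ are recurrent, or $\iota_{\Pi(o,p,q)}$ is recurrent and $(p,q)$ is requested.

An out-port and an in-port with the same record can be *glued* to form an edge. A *ring* for a request $(p,q)$ of a tile $t$ consists of copies of tiles $t_0=t,t_1,\dots,t_{m-1}$, each glued to the next in cyclic order by one edge. All other ports stay open. A ring must satisfy three conditions.

- **(R1)** Some path of arcs in the ring leads from $(t_0,p)$ to $(t_0,q)$.
- **(R2)** Every recurrent node lies on a path of level arcs that enters the ring through an open in-port and leaves through an open out-port.
- **(R3)** If a sequence of pairs from the preorders of the ring's edges leads from $(x,p')$ to $(x,q')$, then $p'\le q'$ at $x$.

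A *strand* is an edge record together with one of its level arcs. A *turn* of a tile is a pair $(\alpha,\beta)$ of strands, at an in-port and an out-port respectively, such that $\alpha$ ends in the state where $\beta$ starts. The *turn graph* of a set of tiles has their strands as vertices and their turns as edges.

**Definition 4 (Blueprint).** A *blueprint* is a finite set $S$ of tiles such that:

- **(B1)** the label of some world tile satisfies $\varphi$, read as a Boolean formula;
- **(B2)** there are positive integers $m_t$ such that, among $m_t$ copies of each $t\in S$, every edge record occurs on equally many in-ports and out-ports;
- **(B3)** every edge of the turn graph lies on a cycle;
- **(B4)** every request of a tile in $S$ has a ring made of tiles in $S$.

**Theorem 2 (Finite implementations).** *If all formulas of $\Psi$ are floating, then $\varphi\in\mathrm{CTL}^\star_\circlearrowleft[\Psi]$ holds in some finite reactive system iff it has a blueprint.*

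We prove the two directions separately.

**From Systems to Blueprints.** Take a finite reactive system satisfying $\varphi$. Label each world with the formulas of $\mathrm{Sub}$ true there, and turn the system into a network. Annotate the product as follows.

- All preorders are given by reachability.
- The map $\mathrm{rk}$ numbers the strongly connected components (SCCs) injectively, in reverse topological order. So an arc is level iff it lies on a cycle.
- A node is live if some infinite path from it visits accepting states infinitely often. For a live node, $\mathrm{ds}$ is the distance to a live accepting node. Elsewhere it is $0$.
- For each true, positively occurring $\mathsf E^\circlearrowleft\psi$, apply Lemma 1, and request $(p,q)$ in its second case.

Every vertex now determines a tile. Conditions (T1)–(T3) and (T5) hold by construction. A violation of (T4) would give a closed walk $u$ and a loop $v$ with $uv^\omega$ accepted by $\mathcal B_\psi$, contrary to the labeling.

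Let $S$ be the set of these tiles. Then (B1) is immediate, and counting vertices gives (B2). Each turn comes from two consecutive arcs of one SCC, which gives (B3).

For (B4), take the loop $\gamma$ of Lemma 1, with $n$ the number of product nodes. Make a ring with a fresh tile copy for every position of $\gamma$. It satisfies (R1). It satisfies (R3) because its preorders describe reachability in the original product.

For (R2), suppose that no level path from a recurrent node $y$ leaves the ring. The image of $y$ in the original product lies on a level cycle of length at most $n$. Following this cycle forever from $y$ never takes us out of the ring. So $\gamma^\omega$ has a period at most $n$, a contradiction. The same argument run backwards gives a level path that enters the ring and reaches $y$. ∎

**From Blueprints to Systems.** The difficulty is that gluing two ports connects many strands at once. The following form of the Protasov–Voynov theorem [20] closes all of them into cycles simultaneously.

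**Lemma 2 (Mixing).** *Let $\mathcal M$ be a nonempty set of left-total and surjective relations on a finite set $U$. Suppose that every edge of the graph $\bigcup\mathcal M$ lies on a cycle. Then there are $M_0,\dots,M_{N-1}\in\mathcal M$ such that, in the graph on $U\times\mathbb Z_N$ with edges $(u,i)\to(v,i+1)$ for $uM_iv$, every edge lies on a cycle and every SCC projects onto an SCC of $\bigcup\mathcal M$.*

*Proof.* We may assume $U\neq\emptyset$. Let $\mathcal S$ be the finite semigroup generated by $\mathcal M$, and let $D$ be an idempotent in its minimal ideal. Then $D\mathcal SD$ is a group with identity $D$. For every $T\in\mathcal S$, the map $X\mapsto XTD$ is therefore an inclusion automorphism of $\{YD:Y\subseteq U\}$. In particular, it permutes the minimal nonempty members of this family, which we call *blocks*.

Let $v\in U$. The set $vD$ contains a block $Z$. Every walk in $\bigcup\mathcal M$ can be closed, so $v\in ZT$ for some $T\in\mathcal S$. Thus $\emptyset\ne vD\subseteq ZTD$, and $vD$ is itself a block. By surjectivity every element lies in a block, and $v\in Z$ implies $vD=Z$. Hence $D$ is an equivalence relation.

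For each pair $(u,v)$ in one SCC of $\bigcup\mathcal M$, choose $T\in\mathcal S$ with $uTv$ and $k\ge1$ with $(DTD)^k=D$. Let $M_0,\dots,M_{N-1}$ be the concatenation of all these products, with each $D$ and $T$ written in the generators. Its total product is $D$.

Every edge of the layered graph extends to a path going once around, from some $(u,0)$ to some $(u',0)$. Symmetry of $D$ gives a path back. Reflexivity of $D$ lets a path from $(u,0)$ be at $u$ when the factor $T$ chosen for $(u,v)$ begins, and then move to $v$. This proves both claims. ∎

Now let $S$ be a blueprint. We build a system in three steps.

*Step 1: closing the required cycles.* Choose one ring for each request. Add single tiles until there are exactly $Km_t$ copies of every $t$, where $K$ is so large that every tile also occurs singly. Call these rings and single tiles *pieces*, and their disjoint union a *layer*. By (B2), there are record-preserving bijections from the open out-ports of a layer to its open in-ports. Call them *matchings*.

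Let $U$ be the set of pairs consisting of an open in-port and a strand at that port. Each matching defines a relation on $U$: cross the piece along level arcs to an open out-port, then apply the matching. By (T1) and (R2), this relation is left-total and surjective. Let $\mathcal M$ be the set of these relations.

By (B3), every edge of $\bigcup\mathcal M$ joins elements whose strands lie in one SCC of the turn graph. Conversely, any two such elements are joined by a walk in $\bigcup\mathcal M$. Indeed, we can cross the first piece and then follow any walk of the turn graph through single tiles. This is possible because every out-port and in-port that are open and have equal records are paired by some matching.

So Lemma 2 applies. Take $N$ layers, and glue layer $i$ to layer $i+1$ modulo $N$ by a matching that defines $M_i$. Call the result $\mathcal N_1$. It has no cycle of junctions, since $\bot$ would be recurrent on one. It is thus a network, and it has the following property.

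> (∗) If $(x,q)$ is recurrent and a vertex $y$ of the layer has the same tile as $x$, then some level cycle passes through $(x,q)$ and $(y',q)$, for a copy $y'$ of $y$.

To see this, choose level paths that cross the two pieces through $(x,q)$ and $(y,q)$. They start at elements $u,u_0\in U$. The strands of $u$ and $u_0$ lead to a common strand in the turn graph, so $u$ and $u_0$ lie in one SCC of $\bigcup\mathcal M$. By Lemma 2, the first path and a copy of the second are edges of one SCC of the layered graph.

*Step 2: opening the forbidden cycles.* Let $\Phi$ be the free group on the edges created by the matchings. A *step* is a pair from the preorder of an edge. A step that crosses a matching edge $f$ forwards or backwards has label $f$ or $f^{-1}$. All other steps have label $1$.

We claim that if a sequence of steps from $(x,p)$ to $(x,q)$ has total label $1$, then $p\le q$ at $x$. We use induction on the number of nontrivial labels. If there are none, the sequence stays in one piece, and transitivity or (R3) applies. Otherwise two successive nontrivial labels cancel, say over the edge $f$. By the base case, the steps between them can be replaced by one pair of a vertex preorder. Transitivity of the preorder of $f$ merges the resulting three steps into one with label $1$, and the induction applies.

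Add the reverses of all level arcs to the product of $\mathcal N_1$. Let $\Lambda(x,p,q)\subseteq\Phi$ be the set of labels of paths from $(x,p)$ to $(x,q)$ in this graph. By the claim, $1\notin\Lambda(x,p,q)$ whenever $p\not\le q$ at $x$.

Within an SCC of this graph, $\mathrm{rk}$ is constant, so every arc has a reverse. The labels of paths between two nodes of the SCC therefore form a coset of a finitely generated subgroup. Splitting paths at the arcs between SCCs shows that $\Lambda(x,p,q)$ is a finite union of sets $gH_1\cdots H_m$, with finitely generated subgroups $H_i$.

The Ribes–Zalesskii theorem [21] states that such subsets of a free group are closed in the profinite topology. There are finitely many triples $(x,p,q)$. Hence there is one morphism $\eta$ from $\Phi$ to a finite group $\Omega$ such that $1\notin\eta(\Lambda(x,p,q))$ whenever $p\not\le q$ at $x$.

Let $\mathcal N_2$ have the vertices $(x,g)$ with $g\in\Omega$. A matching edge $f$ from $x$ to $y$ lifts to edges from $(x,g)$ to $(y,g\eta(f))$, and ring edges leave $g$ unchanged. This preserves all tiles and rings. It preserves (∗), because a cycle repeated $|\Omega|$ times lifts to a cycle. In addition, the choice of $\eta$ gives:

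> (∗∗) If a path of arcs in the product of $\mathcal N_2$ leads from $(x,p)$ to $(x,q)$, then $p\le q$ at $x$.

*Step 3: checking the labels.* By (T2) and finiteness, a live node starts a run that visits accepting states infinitely often. Such a run from a non-live node would put a non-live accepting node on a cycle. That node would be recurrent, contrary to (T2). So by (T3), a world is labeled $\mathsf E\psi$ iff $\mathcal B_\psi$ accepts some path from it.

Suppose that $\mathcal B_\psi$ accepts an infinite product of loops at a world $x$, where $\mathsf E^\circlearrowleft\psi\in\mathrm{Sub}$. The run starts in some $o$ and is infinitely often at $x$ in some state $q$. By (∗∗), $o\le q$ and $q^-\le q^+$. So by (T4), $x$ is labeled $\mathsf E^\circlearrowleft\psi$.

Conversely, suppose that $x$ is labeled with a positively occurring $\mathsf E^\circlearrowleft\psi$. In the first case of (T5), property (∗) gives loops $f\in\Pi'(o,p,r)$ and $g\in\Pi(r,q,q)$ at $x$, and $fg^\omega$ is accepted.

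In the second case, put $\Pi=\Pi(o,p,q)$. Apply (∗) to $(x,\iota_\Pi)$ and the vertex $t_0$ of the ring for this request. We get walks $u$ from $x$ to a copy of that vertex and $v$ back, both with words in $\Pi$. By (R1), the ring supplies a closed walk $\gamma$ with $p\xrightarrow{\gamma}q$. Then $u\gamma v(uv)^\omega$ is accepted and visits $x$ infinitely often.

Finally, skip the junctions and choose the initial world by (B1). The operators $\wedge,\vee,\mathsf X,\mathsf U$ are monotone. By induction on occurrences, the label therefore implies truth at positive occurrences, and truth implies the label at negative ones. Hence the system satisfies $\varphi$. This completes the proof of Theorem 2. ∎

## 4 Decision Problems

In this section we prove Theorem 1. We first solve an auxiliary problem on linear equations and use it to search for blueprints. We then show that any pinning formula leads to undecidability.

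**Equations with Ordered Data.** Take $r$ disjoint copies of $(\mathbb Q,<)$, called *lines*, and call their elements *atoms*. The group $G=\mathrm{Aut}(\mathbb Q,<)^r$ acts on them. A *key* of arity at most $k$ is a symbol together with a tuple of at most $k$ distinct atoms. Let $V$ be the rational vector space with the keys as a basis.

A *bundle* is a finite list of vectors. Its *copies* are its images under $G$. A *combination* of a copy is a sum of all its vectors with strictly positive rational coefficients. Given a finite set $\mathfrak B$ of bundles, $B\in\mathfrak B$ is *usable* if $0$ is a finite sum of combinations of copies of members of $\mathfrak B$, one of which is a copy of $B$.

**Proposition 1.** *For one line, input size $N$, and arity at most $k\geq 1$, the usable bundles can be computed in time $(kN)^{O(k^2)}$.*

The algorithm uses two ways of lowering the arity. The first replaces each key by its $G$-orbit. We write $\bar v$, $\bar B$, and $\bar{\mathfrak B}$ for the results, which have arity $0$.

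For the second, choose a line and one of its two orientations. The linear map $\partial$ discards the keys that do not contain the atom $0$ of that line. From the other keys it removes $0$, recording its position in the symbol. The result has lower arity and lives on $r+1$ lines, whose group is the stabilizer of $0$. For an atom $a$ of $B$ on the chosen line, let $B|a=\partial(gB)$, where $ga=0$. The different choices of $g$ give exactly the copies of $B|a$.

A *threshold map* $\tau$ assigns to each $B$ either one of its atoms on the line or $-\infty$. Let $\mathfrak B_\tau$ consist of all $B|a$ with $a\ge\tau(B)$. We call $\tau$ *blocking* if $B|\tau(B)$ is unusable in $\mathfrak B_\tau$ whenever $\tau(B)$ is finite.

**Lemma 3.** *Call $B$ refuted if $\bar B$ is unusable in $\bar{\mathfrak B}$, or if $\tau(B)$ is finite for some oriented line and blocking map $\tau$. Every refuted bundle is unusable. If some bundle is unusable, then some bundle is refuted.*

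*Proof.* A zero sum in $\mathfrak B$ gives one in $\bar{\mathfrak B}$. Next, suppose that a zero sum uses a copy of a bundle with a finite threshold. Move the largest threshold among its copies to $0$ and apply $\partial$. We get a zero sum in $\mathfrak B_\tau$ that uses some $B|\tau(B)$, so $\tau$ is not blocking. This proves the first assertion.

For the second, let $C$ be the cone of finite sums of combinations. Every combination $u$ of a copy of an unusable bundle satisfies $-u\notin C$. Extend the order that $C$ induces on $V/(C\cap-C)$ to a total vector-space order. This gives a convex cone $P\supseteq C$ with $P\cup-P=V$ and $-u\notin P$ for all such $u$.

The cones with these properties form a nonempty compact subset of $2^V$, on which $G$ acts continuously. By Pestov's theorem [17], every continuous action of $\mathrm{Aut}(\mathbb Q,<)$ on a nonempty compact Hausdorff space has a fixed point. Applying it to the $r$ factors in turn, we may take $P$ to be $G$-invariant. This use of the theorem follows [15].

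Write $u\le v$ if $v-u\in P$, and let $|v|$ be the larger of $v$ and $-v$. Write $u\preceq v$ if $|u|\le n|v|$ for some $n\in\mathbb N$. This is an invariant total preorder, and a sum is $\preceq$ its greatest summand. If $u$ is a combination of a copy that contains $v$, then so is $u\pm\varepsilon v$ for small $\varepsilon$. Hence

$$u\ge0\quad\text{and}\quad v\preceq u.\tag{1}$$

Let $\mathcal V$ be the set of vectors occurring in copies of bundles, and let $V_0$ be its span. Since some bundle is unusable, $|v|>0$ for some $v\in\mathcal V$.

*Case 1: $\mathcal V$ has a $\preceq$-greatest element $v_0$.* The map $\ell(v)=\sup\{c\in\mathbb Q:c|v_0|\le v\}$ is the unique monotone linear map $V_0\to\mathbb R$ with $\ell(|v_0|)=1$. By uniqueness, $\ell\circ g=\rho(g)\ell$ for a morphism $\rho:G\to\mathbb R_{>0}$. The value $\rho(g)$ depends only on the orbit of the pair $(v_0,gv_0)$, and there are finitely many such orbits. So $\rho$ is trivial and $\ell$ is invariant.

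We show that $\bar v=0$ implies $\ell(v)=0$ for $v\in V_0$. In every open interval $J$ fix a point $b$, which splits it into intervals $L$ and $R$. Define formal sums of increasing $m$-tuples from $J$ as follows, with products denoting concatenation. The sum $\mu_0^J$ is the empty tuple, and

$$\mu_m^J=\sum_{i+j=m-1}\mu_i^L\,b\,\mu_j^R\;-\sum_{i+j=m,\ i,j\ge1}\mu_i^L\,\mu_j^R .$$

Deleting any coordinate $t$ turns $\mu_m^J$ into $\mu_{m-1}^J$. This is clear for $m=1$. For $m\ge2$, by induction, each of the two sums becomes the corresponding sum for $m-1$ plus $\mu_{t-1}^L\mu_{m-t}^R$, and the extra terms cancel. In particular, the coefficients of $\mu_m^J$ add up to $1$.

Now average the copies of $v$, placing its $m$ atoms on each line according to $\mu^{\mathbb Q}_m$, independently for different lines. This preserves $\ell(v)$. By the deletion property, it replaces each key by a vector that depends only on the orbit of that key. So the average is $0$ if $\bar v=0$, as required.

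By (1), $\ell$ is nonnegative on all combinations, and positive on those of a copy containing $v_0$. The bundle of that copy is therefore unusable in $\bar{\mathfrak B}$.

*Case 2: $\mathcal V$ has no greatest element.* Then one of its finitely many orbits is cofinal and has no greatest element. Write its members as $v_0[\mathbf a]$, where $\mathbf a$ is the tuple of their atoms. We claim that, for some coordinate $j$ and some orientation of its line,

$$a_j<b_j\quad\text{implies}\quad v_0[\mathbf a]\prec v_0[\mathbf b].\tag{2}$$

By invariance, increasing one given coordinate always has the same effect on $\preceq$. Call the coordinate *active* if the effect is strict, and call a move in its improving direction an *ascent*. Any two tuples are linked by single-coordinate moves, so some coordinate is active.

For distinct active $i,j$, consider an ascent of $i$ together with a descent of $j$, where the two moves traverse disjoint intervals. All such pairs of tuples form one orbit. The effect is strict, since otherwise two ascents of different lengths would give equivalent vectors. Say that $i$ *beats* $j$ if the effect is an increase. Reversing the move shows that exactly one of $i,j$ beats the other. Composing two small moves shows that this relation is transitive.

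So some $j$ beats all other active coordinates. Orient its line so that ascents go upward. If $a_j<b_j$, subdivide the segment from $\mathbf a$ to $\mathbf b$ finely. Each small part can be traversed by moves that raise coordinate $j$ slightly and change at most one other coordinate slightly. Each such move is a strict increase. This proves (2).

For $v\in V_0$, put $\lambda(v)=\sup\{a_j:v_0[\mathbf a]\preceq v\}$. This set is bounded above, by cofinality and (2). It is also invariant under the automorphisms that fix the atoms of $v$. Hence $\lambda(v)$ is an atom of $v$ or $-\infty$. The map $\lambda$ is equivariant and $\preceq$-monotone, and $\lambda(v_0[\mathbf a])=a_j$.

Let $\tau(B)=\max_{v\in B}\lambda(v)$, which is finite for some $B$. By (1), every combination $u$ of $gB$ has $\lambda(u)=g\tau(B)$. If $\tau$ were not blocking, there would be a sum $u=\sum u_t$ of combinations with $\partial u=0$ and $\max_t\lambda(u_t)=0$. All $u_t$ are nonnegative, so $\lambda(u)=0$. Then $0$ is an atom of $u$, which contradicts $\partial u=0$. ∎

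*Proof of Proposition 1.* In arity $0$, repeatedly delete any bundle with a vector that has no positive coefficient in any nonnegative dependency among the remaining vectors. Linear programming does this in polynomial time. The surviving bundles are usable, as the sum of their dependencies shows.

In higher arity, first delete the bundles that are unusable in $\bar{\mathfrak B}$. Then, for each oriented line, start with all thresholds as large as possible. While a recursive call finds some $B|\tau(B)$ usable in $\mathfrak B_\tau$, lower $\tau(B)$ by one place. The final map is blocking, and we delete the bundles on which it is finite. Repeat until nothing is deleted.

This search never goes below a blocking map $\tau^*$. Indeed, $\tau\ge\tau^*$ gives $\mathfrak B_\tau\subseteq\mathfrak B_{\tau^*}$, so a threshold equal to $\tau^*(B)$ is not lowered. By Lemma 3, exactly the usable bundles survive.

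Each call makes polynomially many recursive calls. After zero vectors are dropped, each call multiplies the number of key occurrences by at most $k$. The recursion has depth $k$ and uses at most $k+1$ lines. The total time is thus $(k^kN)^{O(k)}$. ∎

**Synthesis for Floating Formulas.** We can now decide whether a blueprint exists.

**Theorem 3.** *If all formulas of $\Psi$ are floating, finite-state synthesis for $\mathrm{CTL}^\star_\circlearrowleft[\Psi]$ is 2ExpTime-complete.*

*Proof.* Hardness is inherited from LTL synthesis [22]. For the upper bound, put $n=|Q|+2^{|I|}+|\varphi|$. A tile is described by $\mathrm{poly}(n)$ bits and $\mathrm{poly}(n)$ rationals, and its conditions depend only on the order of these rationals. So there are $2^{\mathrm{poly}(n)}$ tiles up to $\mathrm{Aut}(\mathbb Q,<)$.

Conditions (R1)–(R3) concern reachability in graphs with $O(|Q|)$ nodes per ring position. For (R2), one extra source and one extra sink stand for the open ports. A nondeterministic automaton $\mathcal C$ with $2^{\mathrm{poly}(n)}$ states can check these conditions while reading the order types of the tiles and their glued ports. It stores the reachability relations that the part already read induces on the first position, the current position, and the extra nodes. It guesses the corresponding relations for the remaining part, and checks consecutive guesses against each other. Together, these relations determine reachability at the current position.

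A *configuration* describes a partial ring. It lists the first tile, its request, its glued in-port, the record of the current out-port, a state of $\mathcal C$, and a rational counter. We use four kinds of *items*, which offer and demand keys.

- A tile $t$ offers $[t]$, and demands $[t,p,q]$ for each of its requests $(p,q)$.
- A start item offers $[t,p,q]$, and demands a configuration obtained by reading $t$ for this request.
- A step item offers a configuration. It demands a tile that can be appended, and a resulting configuration with a smaller counter.
- A final item offers a configuration in which $\mathcal C$ accepts and the two end ports can be glued. It demands nothing.

In a finite set of items where every demand is offered, the counters force each partial ring to be completed. So the tiles of the set satisfy (B4). Conversely, every finite set of tiles satisfying (B4) extends to such a set of items.

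The bundle of an item contains $-\kappa$ for each demanded key $\kappa$, and both $\kappa$ and $-\kappa$ for each offered key. The bundle of a tile also contains the vector

$$\sum_{\text{out-ports}}[\text{record}]-\sum_{\text{in-ports}}[\text{record}],$$

and a vector $[\beta]-[\alpha]$ for each of its turns $(\alpha,\beta)$.

These three groups of vectors use disjoint sets of keys. For a finite set of items, the first group has a strictly positive dependency iff every demand is offered. The second has one iff (B2) holds. The third has one iff the turn graph carries a positive circulation, which is (B3).

Hence a blueprint exists iff the bundle of some tile satisfying (B1) is usable. Taking one item per orbit gives an instance of size $2^{\mathrm{poly}(n)}$ and arity $\mathrm{poly}(n)$. By Proposition 1 and Theorem 2, synthesis is decidable in time $2^{\mathrm{poly}(n)}$, which is doubly exponential in the input. ∎

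For Cycle-CTL, each $\mathcal B_\psi$ needs only a constant number of states. With a fixed number of inputs, the procedure then runs in single exponential time.

**Synthesis for Pinning Formulas.** We reduce from domino problems. By the theorem of Gurevich and Koryakov [10], the domino systems with a doubly periodic tiling and those with no tiling of $\mathbb N^2$ are effectively inseparable. In particular, the former set is $\Sigma^0_1$-complete.

**Theorem 4.** *Let $\chi$ be pinning. Finite-state synthesis for $\mathrm{CTL}^\star_\circlearrowleft[\{\chi\}]$ is $\Sigma^0_1$-complete, even with one input and with only positive, non-nested occurrences of $\mathsf E^\circlearrowleft$. The problem remains undecidable if infinite reactive systems are admitted.*

*Proof.* For the whole logic, membership in $\Sigma^0_1$ follows by enumerating finite systems and model checking them [7]. For hardness, let $s,e$ witness that $\chi$ is pinning.

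*The skeleton.* For each $p\in\mathbb Z_2^2$, take a directed circuit $C_p$ whose *positions* are, in order,

$$c_1,\ c_2,\ c_3,\ h_1,\ v_1,\ c_4,\ c_5,\ h_2,\ v_2,\ r_1,\dots,r_5,\ x_1,\dots,x_5 .$$

Put $\delta_1=\delta_4=(1,0)$, $\delta_2=\delta_5=(0,1)$, and $\delta_3=(1,1)$. Besides its circuit edge, each position has one *side edge*.

- The horizontal exits $h_1,h_2$ lead to $c_1$ in $C_{p+(1,0)}$. The vertical exits $v_1,v_2$ lead to $c_1$ in $C_{p+(0,1)}$.
- Each $c_i$ has a self-loop.
- The position $r_i$ of $C_p$ leads to $x_i$ in $C_{p+\delta_i}$, which leads back to $c_i$ in $C_p$.

Define paths $\pi_i,\pi_i'$ from $c_i$ in $C_p$ to $c_1$ in $C_{p+\delta_i}$. Each follows the circuits and takes the listed exits at the first opportunity.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\pi_i$ | $h_1$ | $v_1$ | $h_1$, then $v_1$ | $h_2$ | $v_2$ |
| $\pi_i'$ | $h_2$ | $v_2$ | $v_1$, then $h_1$ | $h_1$ | $v_1$ |

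For every $p$ and $i$, we use the following triples $(c,\alpha,\beta)$.

- **Type A.** Here $c$ is $c_i$ in $C_p$, and $\alpha$ is its self-loop. The cycle $\beta$ follows the circuit to $r_i$ and returns through $x_i$.
- **Type B** (two triples). Here $c$ is $x_i$ in $C_{p+\delta_i}$, and $\beta$ is that circuit. The cycle $\alpha$ takes the side edge to $c_i$, then $\pi_i$ or $\pi_i'$, and then follows the circuit to $c$.

In every triple, $\alpha$ and $\beta$ are simple cycles at $c$ with different first edges. No position other than $c$ has two outgoing edges in $\alpha\cup\beta$.

Put $L=4|s||e|$. Subdivide the self-loops and the edges $x_i\to c_i$ into paths of length $L+|s|$. Subdivide the edges $r_i\to x_i$ into paths of length $L-|s|$, and all other edges into paths of length $L$.

*Labeling for one triple.* The *flower* consists of two cycles, its petals, which spell $s$ and $e$ and share their first vertex, the center. This is possible because $s$ and $e$ have the same first letter. We map the subdivided skeleton to the flower.

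All positions go to the center, with one exception. In type A, the position $x_i$ on $\beta$ goes to the vertex at offset $-|s|$ modulo $|e|$ on the $e$-petal. The first edge of $\alpha$ runs once around the $s$-petal and then around the $e$-petal. The other edges of $\alpha\cup\beta$ run around the $e$-petal. The lengths were chosen so that the endpoints agree.

Every remaining edge first runs to the center, then $k$ times around the $s$-petal, and then along the $e$-petal. All lengths and offsets are multiples of $|s|$ modulo $|e|$. So some $k\in\{2,\dots,|e|+1\}$ gives the right endpoint, and $L$ leaves enough room.

Label each vertex by the letter of its image. An infinite path from $c$ that leaves $\alpha\cup\beta$ traverses the $s$-petal at least twice. Any other infinite path from $c$ is a product of $\alpha$'s and $\beta$'s, whose petal sequences lie in $se^+$ and $e^+$. Since $\chi$ is pinning, $\alpha\beta^\omega$ is the only infinite path from $c$ whose labels satisfy $\chi$.

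*The specification.* The *colors* are the vertices of the subdivided skeleton and a sink. At a position, input $0$ selects the circuit edge and input $1$ selects the side edge. At an inner vertex, input $0$ continues and input $1$ leads to the sink, which is never left.

Given a domino system, let $\varphi$ require the initial color $c_1$ of $C_{(0,0)}$, and the following at all reachable worlds.

1. Each world has one color and one domino, and colors evolve as described.
2. Dominoes are equal at the two ends of a circuit edge. They match horizontally or vertically at the two ends of an exit edge of that direction.
3. For each triple, color $c$ implies $\mathsf E^\circlearrowleft\chi(\theta_1,\dots,\theta_m)$. Here $\theta_j$ is the disjunction of the colors whose letter for this triple contains $z_j$.

The first two requirements are expressible in CTL⋆.

Suppose that there is a doubly periodic tiling, which we view on a torus with even side lengths. Place a copy of $C_{z\bmod2}$ at every cell $z$. Let exits lead to the neighboring cells. Let $r_i\to x_i$ move by $\delta_i$, let $x_i\to c_i$ move by $-\delta_i$, and keep the self-loops. Then every $\alpha$ and $\beta$ is closed. After subdivision, each vertex is entered with only one input value. Adding two sink worlds gives a finite reactive system satisfying $\varphi$.

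Conversely, let any reactive system satisfy $\varphi$. Call a reachable world a *hub* if its color is a position. A hub $w$ and a skeleton path $\pi$ from its color determine a hub $w\pi$. Let $\sim$ be the equivalence on hubs generated by the circuit edges. Dominoes are constant on its classes.

A cycle from a hub avoids the sink. So for every triple and every hub $w$ of color $c$, requirement 3 gives $w=w\alpha\beta^n$ for some $n\ge1$. By type A, every hub $w$ of color $c_i$ is the side successor of a hub $x$ of color $x_i$. Applying type B at $x$ yields

$$w\pi_i\sim x\sim w\pi_i'.\tag{3}$$

Follow circuit edges forever from a hub of color $c_1$. By (3) for $i=1,4$, all horizontal exits along this walk lead into one class. Every class contains a hub of color $c_1$, and the walks from equivalent hubs eventually merge. So the horizontal exits define a function $H$ on classes. In the same way, the cases $i=2,5$ define a function $V$. The case $i=3$ gives $HV=VH$.

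For any class $Z$, placing the domino of $H^mV^nZ$ at $(m,n)$ tiles $\mathbb N^2$. If the system is finite, the powers of $H$ and of $V$ are eventually periodic, and we obtain a doubly periodic tiling.

Thus $\varphi$ has a finite implementation iff a doubly periodic tiling exists, and it has no implementation at all if no tiling exists. Both claims follow. ∎

Theorems 3 and 4 together prove Theorem 1.

## 5 Discussion

Finite-state synthesis can handle arbitrary prohibitions on cycles and all floating requirements at the cost of LTL synthesis. Lemma 1 explains the boundary. A floating requirement either tolerates repetition of its witnessing loops, or lets many worlds share one special loop. A pinning requirement can tie that loop to each individual world, and this is enough to make two families of transitions commute.

The result also bears on the strategic extensions proposed in [7]. Suppose that a logic can ask for a finite-memory strategy satisfying a given cycle specification, with cycles evaluated on the states of the strategy. By Theorem 4, it is undecidable as soon as it admits one pinning formula under $\mathsf E^\circlearrowleft$. This does not concern cycles evaluated only on the positions of a given finite arena.

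Three questions remain open. First, we do not know whether synthesis of possibly infinite systems is decidable for floating formulas. Second, an implementation can be found by enumeration once our procedure has answered positively, but we give no explicit bound on its size. Third, Lemma 1 uses the fact that LTL is counter-free, so the boundary for arbitrary $\omega$-regular cycle properties may be different.

## References

1. B. J. Bednarczyk and M. Swoboda. Towards finite satisfiability of PDL with loops. arXiv:2610.15632, 2026.
2. M. Bojańczyk. Two-way alternating automata and finite models. ICALP 2002.
3. D. Calvanese. Finite model reasoning in description logics. KR 1996.
4. R. Danecki. Propositional dynamic logic with strong loop predicate. MFCS 1984.
5. B. Finkbeiner and F. Klein. Bounded cycle synthesis. CAV 2016.
6. B. Finkbeiner and S. Schewe. Bounded synthesis. *Int. J. Softw. Tools Technol. Transf.* 15, 2013.
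7. G. Fontaine, F. Mogavero, A. Murano, G. Perelli, and L. Sorrentino. Cycle detection in computation tree logic. GandALF 2016, *EPTCS* 226, 164–177.
8. G. Fontaine, F. Mogavero, A. Murano, G. Perelli, and L. Sorrentino. Cycle detection in computation tree logic. *Inf. Comput.* 262, 265–279, 2018.
9. A. Ghosh, P. Hofman, and S. Lasota. Orbit-finite linear programming. LICS 2023.
10. Yu. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.
11. V. Gutiérrez-Basulto, A. Gutowski, Y. Ibáñez-García, and F. Murlak. Finite entailment of UCRPQs over ALC ontologies. KR 2022.
12. D. Harel. Recurring dominoes: making the highly undecidable highly understandable. *Ann. Discrete Math.* 24, 1985.
13. B. Herwig and D. Lascar. Extending partial automorphisms and the profinite topology on free groups. *Trans. Amer. Math. Soc.* 352, 2000.
14. P. Hofman and S. Lasota. Linear equations with ordered data. CONCUR 2018.
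15. B. Klin, E. Kopczyński, J. Ochremiak, and S. Toruńczyk. Locally finite constraint satisfaction problems. LICS 2015.
16. O. Kupferman and M. Y. Vardi. Church's problem revisited. *Bull. Symb. Logic* 5, 1999.
17. V. Pestov. On free actions, minimal flows, and a problem by Ellis. *Trans. Amer. Math. Soc.* 350, 1998.
18. J.-É. Pin and C. Reutenauer. A conjecture on the Hall topology for the free group. *Bull. London Math. Soc.* 23, 1991.
19. A. Pnueli and R. Rosner. On the synthesis of a reactive module. POPL 1989.
20. V. Yu. Protasov and A. S. Voynov. Sets of nonnegative matrices without positive products. *Linear Algebra Appl.* 437, 2012.
21. L. Ribes and P. A. Zalesskii. On the profinite topology on a free group. *Bull. London Math. Soc.* 25, 1993.
22. R. Rosner. *Modular Synthesis of Reactive Systems*. PhD thesis, Weizmann Institute of Science, 1992.
23. M. Y. Vardi and P. Wolper. An automata-theoretic approach to automatic program verification. LICS 1986.
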